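# Exact Minimax Rates for Constrained Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madrid Padilla, Madrid Padilla and Chatterjee bounded the error of constrained distributional regression uniformly over thresholds. We strengthen their theorem for arbitrary constraints: the logarithmic term and the boundedness assumption are removed, the deviations become exponential, and the responses may be multivariate. For every convex constraint we then determine, up to universal constants, the minimax risk in the uniform loss and in the continuous ranked probability score (CRPS). The CRPS result holds under any tail envelope. One estimator, which depends only on the constraint, attains all these rates. Under Cauchy-type tails, the CRPS rate is $n^{-2/3}$ for isotonic regression and $n^{-1/2}$ for bounded variation, while the projection estimator has infinite risk.

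## 1 Introduction

A conditional mean says little about spread or extremes, and forecasting often needs both. Distributional regression therefore estimates the whole law of each response. In the sequence form of the problem, one observes independent $y_1,\dots,y_n\in\mathbb R^d$ with distribution functions $F_i^*(t)=\mathbb P(y_i\le t)$, the inequality being coordinatewise. The vector $F^*(t)=(F_1^*(t),\dots,F_n^*(t))^\top$ is assumed to lie in or near a known set $K_t\subset\mathbb R^n$. This set may express monotonicity, bounded variation, or a neural network model.

Madrid Padilla, Madrid Padilla and Chatterjee [1] take $d=1$ and study the projection $\widehat F(t)$ of $w(t)=(1_{\{y_i\le t\}})_{i\le n}$ onto $K_t$. They bound its CRPS risk for compactly supported responses. Their main result [1, Theorem 3] concerns uniformly bounded sets $K_t\subset K$ and reads

$$
\mathbb P\Big(\sup_t\|\widehat F(t)-F^*(t)\|>\eta+A\Big)\lesssim\sum_R\frac1{R^2}\int_0^{R/4}\sqrt{\log N_R(\varepsilon)}\,d\varepsilon+\frac{\sqrt{\log n}+A}{\eta}.\tag{1}
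$$

Here $A=\sqrt n\,\sup_t\inf_{\theta\in K_t}\|\theta-F^*(t)\|_\infty$, and $R$ runs over the values $2^{j/2}\eta$ until it reaches the largest diameter of the sets $K_t$. The quantity $N_R(\varepsilon)$ is the $\varepsilon$-covering number of the part of $K-K$ within distance $R$ of zero. (That radius is printed as $\varepsilon$ in [1]. We use the radius that the proof gives.)

This paper improves each term of (1) and, for convex constraints, replaces the bound by the exact rate.

### 1.1 Summary of Results

**Exact CRPS Rates.** Theorem 1 gives the minimax CRPS risk for every convex constraint and every tail envelope. The estimator does not need to know the envelope.

**Exact Uniform Rates.** For every convex $K$, Theorem 2 shows that the minimax value of $\mathbb E\sup_t\|F(t)-F^*(t)\|^2$ is of order $\min\{n,\rho_K^2+d\}$. Here $\rho_K^2$ is the minimax rate for a single Gaussian mean in $K$. For real responses, uniformity in $t$ thus costs only a constant factor.

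**General Constraints.** Theorem 3 improves (1) for the same estimator. For a modified estimator it also replaces the entropy integral at each radius by one packing number.

**Sharpness.** Proposition 1 shows that Theorem 2 fails for star-shaped sets, where the term $\log n$ can be unavoidable. It also shows that projection can miss the convex rate by a factor of order $\sqrt n$.

### 1.2 Other Related Work

Pic et al. [2] found minimax CRPS rates over Hölder classes, with a lower bound based on binary responses. Kunkel, Trabs and Gneiting [3] treat smoothness classes under multivariate scores, assuming second moments for their upper bound. Dombry and Zaoui [4] analyze CRPS minimization and model selection. Isotonic distributional regression is studied in [5, 6, 7]. The rates in [6, 7] concern a supremum norm under Hölder conditions, which is a different problem.

For a single mean vector, the closest result is due to Neykov [8]. Building on Le Cam [9] and Birgé (see [10]), he showed that local entropy determines the Gaussian minimax rate over any convex set. Extensions cover star-shaped classes [11] and exponential families [12]. Such results apply at one threshold, and a union bound over thresholds brings back a logarithm. They also do not describe how the risk in estimating $F^*(t)$ decays in the tails.

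Our estimator draws on testing and minimum distance methods [9, 10, 13] and on Lepski's selection rule [14]. The oracle inequality with leading constant one follows the fixed-threshold argument of Bellec [15].

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for the closed ball, and $\mathbf 0,\mathbf 1$ for constant vectors. The letters $c,C,L$ denote positive universal constants. The constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise. As in [1], $\mathrm{CRPS}(G,H)=\int_{\mathbb R}(G-H)^2$. The noise is $\epsilon(t)=w(t)-F^*(t)$.

A set is $\delta$-separated if its pairwise distances exceed $\delta$. Let $M(\delta,S)$ be the largest size of a $\delta$-separated subset of $S$. The Gaussian width is $W(S)=\mathbb E\sup_{z\in S}g^\top z$, where $g\sim N(0,I_n)$. Define

$$
H_S(r)=\sup_{x\in S}\log M\big(r/2,S\cap B_r(x)\big),\qquad \omega_S(r)=\sup_{x\in S}W\big(S\cap B_r(x)\big),
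$$

$$
\rho(S,\sigma)=\sup\big(\{0\}\cup\{r>0:r^2\le\sigma^2H_S(r)\}\big).
$$

For convex $S$, the quantity $\rho(S,\sigma)^2$ is, up to constants, the Gaussian minimax rate of [8] at noise level $\sigma$. Our proofs do not use this fact.

### 2.1 Outline

Section 3.1 defines the estimators. Section 3.2 treats convex constraints, with isotonic regression and trend filtering as examples. Section 3.3 treats arbitrary constraints. All proofs are in the Appendix.

## 3 Theory

### 3.1 General Result for Constrained Estimators

For nonempty closed $K_t$, the projection estimator of [1] is

$$
\widehat F(t)\in\arg\min_{\theta\in K_t}\|w(t)-\theta\|^2 .
$$

We also use a version that measures the residual only along a discrete set of vectors. Let $D\subset\mathbb R^n$ contain zero, and let $\eta>0$. For $j\ge1$, put $R_j=2^j\eta$ and choose a maximal $R_j/4$-separated subset $\mathcal V_j$ of $\{z\in D:R_j/2<\|z\|\le R_j\}$. Set

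$$
\mathcal V=\{\mathbf 0\}\cup\bigcup_{j\ge1}(\mathcal V_j\cup-\mathcal V_j),\qquad \Phi(x)=\sup_{v\in\mathcal V}\Big(2v^\top x-\tfrac12\|v\|^2\Big).
$$

Let $S$ be nonempty and closed, with $S-S\subset D$. A *net estimate* over $S$, based on data $w\in\mathbb R^n$, is any $\tilde\theta\in S$ with

$$
\Phi(w-\tilde\theta)\le\inf_{\theta\in S}\Phi(w-\theta)+\eta^2 .
$$

**Lemma 1.** *Let $Q(x)=\sup_{v\in\mathcal V}(2v^\top x-\|v\|^2/4)$. For every $\mu\in\mathbb R^n$,*

$$
\|\tilde\theta-\mu\|^2\le24\operatorname{dist}(\mu,S)^2+3\eta^2+6Q(w-\mu).\tag{2}
$$

*Suppose also that, for some $\sigma>0$,*

$$
\log M\big(r/4,D\cap B_r(0)\big)\le\frac{r^2}{4096\,\sigma^2}\quad\text{for all }r\ge\eta.\tag{3}
$$

*Then $\sum_{v\in\mathcal V}\exp\{-\|v\|^2/(512\sigma^2)\}\le3$.*

### 3.2 Risk Bounds for the Convex Case

Let $\mathcal P_d(K)$ be the set of all $F^*$ with $F^*(t)\in K$ for every $t\in\mathbb R^d$. Call $K$ *admissible* if it is a closed convex subset of $[0,1]^n$ containing $\mathbf 0$ and $\mathbf 1$. This covers every closed convex constraint with a nonempty model. Indeed, intersecting with the cube does not change the model, and $\mathbf 0,\mathbf 1$ are limits of $F^*(t)$. Put

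$$
\rho_K=\rho(K,1),\qquad\varphi^-(q)=\rho\big(K\cap[0,q]^n,\sqrt q\big)^2,\qquad\varphi^+(q)=\rho\big(K\cap[1-q,1]^n,\sqrt q\big)^2 .
$$

Our estimator is $\overline F(t)=T(w(t))$, for a map $T:\{0,1\}^n\to K$ defined as follows. For $k\ge0$ let

$$
q_k=4^{-k},\qquad S_k=K\cap[0,q_k]^n,\qquad\rho_k=\rho(S_k,\sqrt{q_k}).
$$

Let $\tilde\theta_k$ be a net estimate over $S_k$ with $D=S_k-S_k$ and $\eta=256\rho_k$. Put $\mathcal B_k=K\cap B_{500\rho_k}(\tilde\theta_k)$.

- If $\sum_iw_i\le n/2$, let $T(w)$ be a point that belongs to every nonempty set of the form $\mathcal B_0\cap\dots\cap\mathcal B_k$. One exists because these sets are compact and nested.
- Otherwise, do the same with $K\cap[1-q_k,1]^n$ in place of $S_k$, keeping the same $\tilde\theta_0$.

In both cases $T(w)\in\mathcal B_0$.

A *tail envelope* is a function $q:\mathbb R\to[0,1]$ that is nondecreasing on $(-\infty,0)$, nonincreasing on $(0,\infty)$, and tends to zero at $\pm\infty$. Let $\mathcal P(K,q)$ consist of those $F^*\in\mathcal P_1(K)$ for which, for all $i$,

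$$
F_i^*(t)\le q(t)\ \text{ for a.e. }t<0,\qquad1-F_i^*(t)\le q(t)\ \text{ for a.e. }t>0 .
$$

With the infimum taken over all estimators, the minimax CRPS risk is

$$
\mathcal R(K,q)=\inf_F\sup_{F^*\in\mathcal P(K,q)}\mathbb E\,\frac1n\sum_{i=1}^n\mathrm{CRPS}(F_i,F_i^*).
$$

**Theorem 1.** *Let $n\ge3$ and let $K$ be admissible. For every $F^*\in\mathcal P_1(K)$ and every $t$,*

$$
\mathbb E\|\overline F(t)-F^*(t)\|^2\le C\min\big\{\varphi^-(\|F^*(t)\|_\infty),\ \varphi^+(\|\mathbf 1-F^*(t)\|_\infty)\big\}.\tag{4}
$$

*For every tail envelope $q$,*

$$
\mathcal R(K,q)\asymp\frac1n\int_{-\infty}^0\varphi^-(q(t))\,dt+\frac1n\int_0^\infty\varphi^+(q(t))\,dt,\tag{5}
$$

*where both sides may be infinite. The estimator $\overline F$ attains (5) for all $q$ simultaneously.*

For responses in $[0,b]$, the rate is $b\rho_K^2/n$. The same estimator is optimal in the uniform loss, with no tail condition.

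**Theorem 2.** *Let $n,d\ge1$ and let $K$ be admissible. For every $F^*\in\mathcal P_d(K)$ and $u\ge0$,*

$$
\mathbb P\Big(\sup_{t\in\mathbb R^d}\|\overline F(t)-F^*(t)\|^2>C(\rho_K^2+d+u)\Big)\le e^{-u}.\tag{6}
$$

*Moreover,*

$$
\inf_F\sup_{F^*\in\mathcal P_d(K)}\mathbb E\sup_{t\in\mathbb R^d}\frac1n\|F(t)-F^*(t)\|^2\asymp\min\Big\{1,\frac{\rho_K^2+d}n\Big\},\tag{7}
$$

*and $\overline F$ attains this rate.*

Lower bounds involve the geometry of $K$ near one point. A uniform upper bound involves $K-K$, because $F^*(t)$ moves through $K$ as $t$ varies. The next lemma connects the two. Its proof uses homothetic copies, an idea familiar from the Rogers–Shephard inequality [16].

**Lemma 2.** *For every nonempty convex $S\subset\mathbb R^n$ and every $r>0$,*

$$
\log M\big(r/4,(S-S)\cap B_r(0)\big)\le12H_S(r/16),\qquad W\big((S-S)\cap B_r(0)\big)\le C\omega_S(r).
$$

#### 3.2.1 Isotonic Regression

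In both examples we take $q(t)=\min\{1,|t|^{-p}\}$ with $p>1/2$.

**Corollary 1.** *Let $K=\{\theta:0\le\theta_1\le\dots\le\theta_n\le1\}$ and $n\ge3$. With constants depending on $p$,*

$$
\mathcal R(K,q)\asymp\begin{cases}n^{-2/3},&p>3/4,\\ n^{-2/3}\log n,&p=3/4,\\ n^{-(2-1/p)},&1/2<p<3/4.\end{cases}
$$

The rate $n^{-2/3}$, proved in [1] under compact support, therefore persists for some responses with no mean.

The projection estimator cannot achieve this. Projection onto the monotone cone preserves the average of the coordinates. For identically distributed responses with distribution function $G$, it follows that $\mathbb E\|\widehat F(t)-F^*(t)\|^2\ge G(t)(1-G(t))$. The integral of the right side is infinite when $\mathbb E|y_1|=\infty$. The same argument applies to the total variation balls used in [1].

#### 3.2.2 Trend Filtering

Let $\mathrm{TV}^{(m)}(\theta)$ be $n^{m-1}$ times the $\ell_1$ norm of the $m$th differences of $\theta$.

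**Corollary 2.** *Fix an integer $m\ge1$ and $V>0$, and let $K=\{\theta\in[0,1]^n:\mathrm{TV}^{(m)}(\theta)\le V\}$. For large $n$, with constants depending on $m,V,p$,*

$$
\mathcal R(K,q)\asymp\begin{cases}n^{-\frac{2m}{2m+1}},&p>1+\frac1{2m},\\ n^{-\frac{2m}{2m+1}}\log n,&p=1+\frac1{2m},\\ n^{-\frac m{m+1}(2-\frac1p)},&\frac12<p<1+\frac1{2m}.\end{cases}
$$

Monotonicity and bounded variation ($m=1$) give the same rate for bounded responses. At $p=1$ their rates are $n^{-2/3}$ and $n^{-1/2}$, respectively.

### 3.3 Risk Bounds for the General Case

#### 3.3.1 General Result

We now allow the sets to be nonconvex, unbounded and misspecified.

**Theorem 3.** *Let $(K_t)_{t\in\mathbb R^d}$ be nonempty closed subsets of $\mathbb R^n$. Put $D=\bigcup_t(K_t-K_t)$ and $\Delta(t)=\operatorname{dist}(F^*(t),K_t)$. Let $\eta>0$ and $u\ge0$.*

*(a) Suppose that $W(D\cap B_r(0))\le r^2/L$ for all $r\ge\eta$, where $L$ is a sufficiently large universal constant. Then, with probability at least $1-e^{-u}$,*

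$$
\|\widehat F(t)-F^*(t)\|^2\le3\Delta(t)^2+C(\eta^2+d+u)\quad\text{for all }t.
$$

*The factor $3$ can be replaced by $1$ at each $t$ for which $K_t$ is convex.*

*(b) Suppose that (3) holds with $\sigma=1$. Let $\widetilde F(t)$ be a net estimate over $K_t$ based on $w(t)$, with parameters $D$ and $\eta$. Then, with probability at least $1-e^{-u}$,*

$$
\|\widetilde F(t)-F^*(t)\|^2\le24\Delta(t)^2+C(\eta^2+d+u)\quad\text{for all }t.
$$

Whenever the sum in (1) is below a small universal constant, Dudley's inequality gives the hypothesis of (a). In contrast with (1), part (a) does not require $\eta\gtrsim\sqrt{\log n}$, and its failure probability is exponentially small. Each threshold also pays only its own Euclidean approximation error $\Delta(t)\le A$. By Sudakov's inequality, the hypothesis of (b) is weaker still.

For convex sets, Lemma 2 removes the difference set from the hypothesis. What remains is the usual worst-case condition from mean regression.

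**Corollary 3.** *Let the $K_t$ be nonempty closed convex subsets of a convex set $K$, and let $\eta>0$ satisfy $\omega_K(\eta)\le\eta^2$. With probability at least $1-e^{-u}$,*

$$
\|\widehat F(t)-F^*(t)\|^2\le\Delta(t)^2+C(\eta^2+d+u)\quad\text{for all }t.
$$

#### 3.3.2 Two Counterexamples

**Proposition 1.** *Let $d=1$ and let $n$ be large.*

*(a) There is a compact star-shaped $K\subset[0,1]^n$, containing $\mathbf 0$ and $\mathbf 1$, with $\sup_rH_K(r)\le C$. Projection onto $K$ satisfies $\sup_t\mathbb E\|\widehat F(t)-F^*(t)\|^2\le C$ throughout $\mathcal P_1(K)$. Nevertheless,*

$$
\inf_F\sup_{F^*\in\mathcal P_1(K)}\mathbb E\sup_t\|F(t)-F^*(t)\|^2\ge c\log n .
$$

*(b) For even $n$, there are an admissible $K$ with $\rho_K\le C$ and an $F^*\in\mathcal P_1(K)$ such that projection onto $K$ has $\mathbb E\|\widehat F(0)-F^*(0)\|^2\ge c\sqrt n$.*

Part (b) adapts the Gaussian counterexamples of Birgé [10] and Chatterjee [17]. It shows that no analysis of the projection estimator could give Theorem 2.

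## 4 Conclusion

Under a convex constraint, local entropy determines the minimax risk of distributional regression in both losses considered in [1]. For arbitrary constraints, the uniform bound of [1] holds without its logarithm and with exponential deviations.

Some limitations remain. We have no polynomial-time algorithm for $\overline F$, and, like $\widehat F$, it need not be monotone in $t$. Theorems 1 and 2 concern worst-case risk, so they do not replace the fast rates that [1] obtains for signals with few pieces. We also do not characterize the minimax risk for general nonconvex sets.

## Appendix A: Proofs

The auxiliary Lemmas 3–6 are stated and proved in Section A.9.

### A.1 Proof of Lemma 1

Let $\theta^\circ$ be a point of $S$ nearest to $\mu$. Put $\Delta=\|\theta^\circ-\mu\|$ and $z=\tilde\theta-\theta^\circ$. If $\|z\|>\eta$, some $v\in\mathcal V$ has $\|z-v\|\le\|z\|/2$. Since $-v\in\mathcal V$ and $z=(w-\theta^\circ)-(w-\tilde\theta)$,

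$$
\tfrac34\|z\|^2\le2v^\top z-\|v\|^2\le\Phi(w-\theta^\circ)+\Phi(w-\tilde\theta)\le2\Phi(w-\theta^\circ)+\eta^2 .
$$

The resulting bound on $\|z\|^2$ also holds when $\|z\|\le\eta$, because $\Phi\ge0$. The inequality $2v^\top b-\|v\|^2/4\le4\|b\|^2$ gives $\Phi(w-\theta^\circ)\le Q(w-\mu)+4\Delta^2$. Now (2) follows from $\|\tilde\theta-\mu\|^2\le2\|z\|^2+2\Delta^2$.

For the second claim, put $a_j=R_j^2/(4096\sigma^2)$. Then $|\mathcal V_j|\le e^{a_j}$, and each element of $\pm\mathcal V_j$ contributes at most $e^{-2a_j}$. If $v\in\mathcal V_j$, then $\{\mathbf 0,v\}$ is $R_j/4$-separated, so $a_j\ge\log2$. The sum is therefore at most $1+2\sum_{l\ge0}2^{-4^l}\le3$. ∎

### A.2 Proof of Lemma 2

We may assume that $S$ is bounded, by intersecting it with increasing balls. Write $H=H_S$. Let $X$ be a maximal $r/2$-separated subset of $S$. For $x\in X$, put

$$
S_x=S\cap B_r(x),\qquad D_x=2(S_x-S_x).
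$$

*Claim. Each $z\in(S-S)\cap B_r(0)$ lies in $D_x$ for at least $e^{-2H(r)}|X|$ of the points $x\in X$.*

Write $z=a-b$ with $a,b\in S$. Consider the half-size copy $S'=(a+b)/4+S/2$, which is contained in $S$. Let $X_z$ be the set of $x\in X$ for which $B_{r/2}(x)$ meets $S'$.

Take $x\in X_z$ and a point $p=(a+b)/4+s/2$ in $B_{r/2}(x)$, with $s\in S$. The points $p+z/4=(a+s)/2$ and $p-z/4=(b+s)/2$ both lie in $S_x$. Hence $z\in D_x$.

To count $X_z$, note that the balls $B_{r/2}(x)$, $x\in X_z$, cover $S'$. After dilation, $|X_z|$ balls of radius $r$ cover $S$. Hence so do $|X_z|$ balls of radius $2r$ centered in $S$. By Lemma 3(i), $S$ is then covered by at most $|X_z|e^{H(2r)}$ balls of radius $r$ centered in $S$. Each of these contains at most $e^{H(r)}$ points of $X$. Since $H$ is nonincreasing, $|X|\le|X_z|e^{2H(r)}$, which proves the claim.

*Entropy.* Let $Z\subset(S-S)\cap B_r(0)$ be $r/4$-separated. By the claim and averaging, some $D_x$ contains at least $e^{-2H(r)}|Z|$ points of $Z$. By Lemma 3(i), at most $e^{5H(r/16)}$ balls of radius $r/32$ cover $S_x$. So at most $e^{10H(r/16)}$ balls of radius $r/8$ cover $D_x$, and each contains at most one point of $Z$. Thus $\log|Z|\le12H(r/16)$.

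*Width.* Let $G$ and $G_x$ be the suprema of $g^\top z$ over $(S-S)\cap B_r(0)$ and over $D_x$. The function $G_x$ is $4r$-Lipschitz in $g$, and $\mathbb EG_x\le4\omega_S(r)$. For $\lambda>0$, the claim and Gaussian concentration give

$$
e^{\lambda\mathbb EG}\le\mathbb Ee^{\lambda G}\le\frac{e^{2H(r)}}{|X|}\sum_{x\in X}\mathbb Ee^{\lambda G_x}\le\exp\big\{2H(r)+4\lambda\omega_S(r)+8\lambda^2r^2\big\}.
$$

Optimizing in $\lambda$ yields $\mathbb EG\le4\omega_S(r)+8r\sqrt{H(r)}$. Sudakov's inequality, $\delta\sqrt{\log M(\delta,U)}\le CW(U)$, gives $r\sqrt{H(r)}\le C\omega_S(r)$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Fix $t$. Write $\mu=F^*(t)$, $w=w(t)$ and $N=\sum_iw_i$, and set $a=500$. Suppose that $\mu\in S_k$. We show that $\mathbb E\|T(w)-\mu\|^2\le C\rho_k^2$.

By Lemma 3(iii),

$$
\rho_j\le(q_j/q_k)\rho_k\qquad(0\le j\le k).\tag{8}
$$

If $N\ge n/2$, then $N\ge2$ and $N(N-1)\ge n^2/8$. Since $\mathbb EN(N-1)\le n^2q_k^2$, we get $\mathbb P(N\ge n/2)\le8q_k^2$.

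We split the risk into four cases, using $T(w)\in\mathcal B_0$ and Lemma 5.

1. *$\mu\notin\mathcal B_0$.* The error is at most $2\|\tilde\theta_0-\mu\|$. Integrating Lemma 5 with $q=1$ and $\delta=q_k$ bounds this contribution by $4a^2q_k^3\rho_0^2$.

2. *$\mu\in\mathcal B_0$ and $N\ge n/2$.* The error is at most $2a\rho_0$, so the contribution is at most $32a^2q_k^2\rho_0^2$.

3. *$N<n/2$, and the first index $j$ with $\mu\notin\mathcal B_j$ lies in $\{1,\dots,k\}$.* The set $\mathcal B_0\cap\dots\cap\mathcal B_{j-1}$ contains $\mu$, so it contains $T(w)$. The error is at most $2a\rho_{j-1}$. Lemma 5 gives $\mathbb P(\mu\notin\mathcal B_j)\le(q_k/q_j)^3$. By (8), index $j$ contributes at most $64a^2(q_k/q_j)\rho_k^2$. These terms form a geometric series.

4. *$N<n/2$ and $\mu\in\mathcal B_0\cap\dots\cap\mathcal B_k$.* The error is at most $2a\rho_k$.

By (8), the total is at most $C\rho_k^2$.

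If $\mu\ne\mathbf 0$, choose $k$ with $q_k/4<\|\mu\|_\infty\le q_k$. Lemma 3(iii) then gives $\rho_k^2\le16\varphi^-(\|\mu\|_\infty)$. If $\mu=\mathbf 0$, let $k\to\infty$ and use $\rho_k^2\le4nq_k^2$. The same argument for $\mathbf 1-w$, $\mathbf 1-\mu$ and $\mathbf 1-K$ gives the bound with $\varphi^+$. This proves (4). Integrating in $t$ and using the monotonicity of $\varphi^\pm$ gives the upper bound in (5).

**Lower bound.** It suffices to treat the integral over $t<0$. The other follows by the reflection $y_i\mapsto-y_i$, $K\mapsto\mathbf 1-K$.

For $k\ge0$ define

$$
t_k=\inf\big(\{t<0:q(t)>q_k\}\cup\{0\}\big).
$$

These numbers are finite and nonincreasing, with $t_0=0$. On $I_k=(t_k,t_{k-1})$ we have $q_k<q(t)\le4q_k$. Up to a countable set, the intervals $I_k$, $k\ge1$, partition $\{t<0:q(t)>0\}$.

Choose any $b_k\in S_k$ for $k\ge1$, and put

$$
\theta^{(0)}=\mathbf 1,\qquad\theta^{(k)}=\tfrac12(q_k\mathbf 1+b_k)\in K\cap[q_k/2,q_k]^n .
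$$

Whatever the $b_k$ are, these vectors decrease coordinatewise to zero. Let $N_1,\dots,N_n$ be independent nonnegative integer variables with $\mathbb P(N_i\ge k)=\theta_i^{(k)}$, and set $y_i=t_{N_i}$. Then $F^*(t)=\theta^{(k)}$ on $[t_k,t_{k-1})$. Also $F^*(t)=\mathbf 1$ for $t\ge0$, and $F^*(t)=\mathbf 0$ if $t$ is below every $t_k$. Hence $F^*\in\mathcal P(K,q)$.

We have $\mathbb P(N_i=k)\ge q_k/4$ and $\mathbb P(N_i=k-1)\ge q_k$. Replacing $b_k$ by $b_k'$ changes only these two probabilities, each by $|b_{k,i}-b_{k,i}'|/2$. Bound the Kullback–Leibler divergence for each $N_i$ by the $\chi^2$ divergence, and sum over $i$. The two laws of the sample then satisfy

$$
\mathrm{KL}\le\frac{5\|b_k-b_k'\|^2}{4q_k}.
$$

Draw the $b_k$ independently from the priors that Lemma 6 provides for $(S_k,\sqrt{q_k})$. Let $F$ be any estimator and let $t\in I_k$. Conditionally on $(b_j)_{j\ne k}$, the vector $2F(t)-q_k\mathbf 1$ is an estimator of $b_k$. Lemmas 6 and 3(iii) show that, averaged over the prior,

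$$
\mathbb E\|F(t)-F^*(t)\|^2\gtrsim\varphi^-(q_k)\ge\varphi^-(q(t))/16 .
$$

Integrating over $t$ completes the proof. ∎

### A.4 Proof of Theorem 2

**Upper bound.** By the first assertion of Lemma 5, condition (3) holds with $D=K-K$, $\sigma=1$ and $\eta=256\rho_K$. Theorem 3(b), proved independently in Section A.6, therefore applies to $\tilde\theta_0$ computed from $w(t)$. Since $\overline F(t)$ is within $500\rho_K$ of this estimate, (6) follows. Integrating (6), and noting that $\|\overline F(t)-F^*(t)\|^2\le n$, gives the upper bound in (7).

**Lower bound.** For $b\in K$, let $\theta=\mathbf 1/4+b/2$, which lies in $K\cap[1/4,3/4]^n$. Let $y_i$ equal $(0,\dots,0)$ with probability $\theta_i$ and $(1,\dots,1)$ otherwise. Then $F^*(t)\in\{\mathbf 0,\theta,\mathbf 1\}$ for all $t$, and $F^*(0)=\theta$. The divergence between the sample laws for $b$ and $b'$ is at most $\frac43\|b-b'\|^2$. Lemma 6 gives the lower bound $c\rho_K^2/n$. Since $\rho_K^2\ge\log2$ by Lemma 3(ii), this settles $d=1$.

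For $d\ge2$, put $k=\lfloor d/2\rfloor$ and $\delta=\frac14\min\{1,\sqrt{k/n}\}$. For $\tau\in\{-1,1\}^k$, let the $y_i$ be identically distributed on the standard basis vectors, with

$$
\mathbb P(y_i=e_{2j-1})=\frac{1+\delta\tau_j}{2k},\qquad\mathbb P(y_i=e_{2j})=\frac{1-\delta\tau_j}{2k}\qquad(1\le j\le k).
$$

The resulting $F^\tau(t)$ is a constant vector, so it belongs to $K$. Lower orthants pick out every subset of the basis. Writing $h$ for the Hamming distance, we obtain

$$
\sup_t\|F^\tau(t)-F^{\tau'}(t)\|=\sqrt n\,\delta\,h(\tau,\tau')/k .
$$

If $h(\tau,\tau')=1$, the divergence between the sample laws is at most $5n\delta^2/k\le5/16$. Their total variation distance is then at most $1/2$. By Assouad's lemma [18, Theorem 2.12], every estimator $\hat\tau$ has $\max_\tau\mathbb Eh(\hat\tau,\tau)\ge k/4$.

Given $F$, let $\hat\tau$ minimize $\sup_t\|F(t)-F^{\hat\tau}(t)\|$. The triangle inequality and Jensen's inequality give

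$$
\max_\tau\mathbb E\sup_t\|F(t)-F^\tau(t)\|^2\ge n\delta^2/64\gtrsim\min\{n,d\}.
$$

The two lower bounds together prove (7). ∎

### A.5 Proofs of Corollaries 1 and 2

In both cases $\varphi^+=\varphi^-=:\varphi$ by symmetry, and $\varphi(s)\le4ns^2$ by Lemma 3(iii). Let $S=K\cap[0,s]^n$ with $0<s\le1$.

**Isotonic regression.** The entropy bound for monotone functions [19, Theorem 2.7.5] gives $\log M(\varepsilon,S)\le Cs\sqrt n/\varepsilon$. Hence $\varphi(s)\lesssim n^{1/3}s^{4/3}$.

For $s\ge1/n$, divide the indices into $k=\lfloor(ns)^{1/3}\rfloor$ consecutive blocks of size at least $n/(2k)$. Give block $j$ any constant value in $[(j-1)s/k,js/k]$. These vectors form a $k$-dimensional box in $S$, with squared side lengths at least $ns^2/(2k^3)\ge s/2$. Lemma 3(iv) gives $\varphi(s)\gtrsim ks$. For $s<1/n$, Lemma 3(iii) gives $\varphi(s)\ge(ns)^2\varphi(1/n)\gtrsim ns^2$. Therefore

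$$
\varphi(s)/n\asymp\min\{s^2,\ n^{-2/3}s^{4/3}\}.
$$

By (5), with $b=n^{1/p}$,

$$
\mathcal R(K,q)\asymp n^{-2/3}\Big(1+\int_1^bt^{-4p/3}dt\Big)+\int_b^\infty t^{-2p}dt .
$$

Evaluating the integrals proves Corollary 1.

**Trend filtering.** Here constants may depend on $m,V,p$. Lemma B.1 of [20] states that

$$
W\big(\{z:\|z\|\le r,\ \mathrm{TV}^{(m)}(z)\le2V\}\big)\lesssim r(\sqrt n/r)^{1/(2m)}+r\sqrt{\log(en)} .
$$

Sudakov's inequality gives $H_S(r)\lesssim(\sqrt n/r)^{1/m}+\log(en)$. Hence

$$
\varphi(s)\lesssim s(n/s)^{1/(2m+1)}+s\log(en)\lesssim s(n/s)^{1/(2m+1)} .
$$

For the lower bound, first let $s\ge s_0=n^{-m/(m+1)}$. Put $k=\lceil(n/s)^{1/(2m+1)}\rceil$, so that $k\le2\sqrt n$ and $k^{-m}\le s$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. For $\tau\in[0,1]^k$ and a small constant $\kappa\le1$, define

$$
f_\tau(x)=\kappa k^{-m}\sum_{j=1}^k\tau_j\psi(kx-j+1),\qquad\theta_i=f_\tau(i/n).
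$$

Writing $m$th differences as $m$-fold integrals gives

$$
\mathrm{TV}^{(m)}(\theta)\le\int|f_\tau^{(m)}|\le\kappa\int|\psi^{(m)}|\le V .
$$

These vectors therefore form a $k$-dimensional box in $S$. For large $n$, its squared side lengths are at least $\kappa^2k^{-2m}n/(4k)\gtrsim s$. Lemma 3(iv) gives $\varphi(s)\gtrsim ks$. For $s<s_0$, Lemma 3(iii) gives $\varphi(s)\ge(s/s_0)^2\varphi(s_0)\gtrsim ns^2$. With $\beta=2m/(2m+1)$, we have shown that

$$
\varphi(s)/n\asymp\min\{s^2,(s/n)^\beta\}.
$$

By (5), with $b=s_0^{-1/p}$,

$$
\mathcal R(K,q)\asymp n^{-\beta}\Big(1+\int_1^bt^{-p\beta}dt\Big)+\int_b^\infty t^{-2p}dt .
$$

This proves Corollary 2. ∎

### A.6 Proof of Theorem 3

Let $X(v)=\sup_t|v^\top\epsilon(t)|$.

**(a)** Put $s^2=\max\{\eta^2,C_1(d+u)\}$ and $r_j=2^js$ for $j\ge0$. Apply Lemma 4(ii) to $D\cap B_{r_j}(0)$ with deviation parameter $4^j(d+u)$. The failure probabilities sum to at most $e^{-u}$. Outside the failure events, for every $j$,

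$$
\sup_{z\in D\cap B_{r_j}(0)}X(z)\le Cr_j^2\big(1/L+\sqrt{2/C_1}\big)\le r_j^2/32,
$$

provided that $L$ and $C_1$ are large enough. Using the smallest ball that contains $z$, we get

$$
2X(z)\le s^2/16+\|z\|^2/4\qquad\text{for all }z\in D.\tag{9}
$$

Fix $t$, and let $\theta^\circ$ be a point of $K_t$ nearest to $F^*(t)$. Put $z=\widehat F(t)-\theta^\circ\in D$ and $E=\|\widehat F(t)-F^*(t)\|^2$. The definition of $\widehat F(t)$ gives

$$
E\le\Delta(t)^2+2z^\top\epsilon(t).
$$

Combining this with (9) and $\|z\|^2\le2E+2\Delta(t)^2$ yields $E\le3\Delta(t)^2+s^2/8$.

If $K_t$ is convex, then $\|w(t)-\theta^\circ\|^2\ge\|w(t)-\widehat F(t)\|^2+\|z\|^2$. Hence

$$
E\le\Delta(t)^2+2z^\top\epsilon(t)-\|z\|^2\le\Delta(t)^2+s^2/16 .
$$

**(b)** We have $\sup_tQ(\epsilon(t))\le Z:=\sup_{v\in\mathcal V}(2X(v)-\|v\|^2/4)$. By Lemmas 4(i) and 1,

$$
\mathbb Ee^{Z/64}\le\sum_{v\in\mathcal V}\exp\Big\{C\sqrt d\,\|v\|+\frac{\|v\|^2}{8192}-\frac{\|v\|^2}{256}\Big\}\le e^{C'd}\sum_{v\in\mathcal V}e^{-\|v\|^2/512}\le3e^{C'd}.
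$$

The middle step uses $C\sqrt d\,\|v\|\le C'd+\|v\|^2/1024$. By Markov's inequality, $Z\lesssim d+u$ with probability at least $1-e^{-u}$. Now apply (2) at every $t$. ∎

### A.7 Proof of Corollary 3

For $r\ge\eta$, Lemmas 2 and 3(i) give $W((K-K)\cap B_r(0))\le C\omega_K(r)\le Cr\eta$. This is at most $r^2/L$ once $r\ge CL\eta$. Since $D\subset K-K$, Theorem 3(a) applies. ∎

### A.8 Proof of Proposition 1

**(a)** Let $\ell=\lfloor(\log n)/4\rfloor$ and $J=\lfloor n/\ell\rfloor$. Partition the indices into $J$ blocks with sizes between $\ell$ and $2\ell$. For $s\in[0,J]$, let $\gamma(s)$ take the value $\min\{1,(s-j+1)_+\}$ on block $j$. With $x_0=\mathbf 1/2$, set

$$
\Gamma_\lambda=\{x_0+\lambda(\gamma(s)-x_0):s\in[0,J]\},\qquad K=\bigcup_{0\le\lambda\le1}\Gamma_\lambda .
$$

This set is compact, is star-shaped about $x_0$, and contains $\mathbf 0$ and $\mathbf 1$.

*Local entropy.* Take points of $\Gamma_\lambda$ and $\Gamma_{\lambda'}$. Outside two blocks, each coordinate differs by at least $|\lambda-\lambda'|/2$. Their distance is therefore at least $|\lambda-\lambda'|\sqrt n/4$. So the values of $\lambda$ occurring in $K\cap B_r(x)$, for $x\in K$, lie in an interval of length $8r/\sqrt n$.

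Round $\lambda$ to one of at most $33$ values, changing it by at most $r/(4\sqrt n)$. This moves each point by at most $r/8$. An $r/2$-separated subset of $K\cap B_r(x)$ becomes an $r/4$-separated subset of $B_{2r}(x)$ lying on at most $33$ curves.

Each curve is coordinatewise monotone, so its increments have nonnegative inner products. The squared distances between consecutive points on one curve therefore sum to at most $(4r)^2$. Thus each curve carries at most $257$ points, and $H_K(r)\le\log(33\cdot257)$.

*One threshold.* Iterated covering and Dudley's inequality give $\omega_K(r)\le Cr$. For fixed $t$, the proof of Theorem 3(a) applies with $K-F^*(t)$ in place of $D$, with $\theta^\circ=F^*(t)$, and with $\eta$ a constant. It gives $\mathbb E\|\widehat F(t)-F^*(t)\|^2\le C$.

*All thresholds.* Draw $p_1,\dots,p_J$ independently and uniformly from $\{1/4,3/4\}$. In block $j$, let $y_i=j$ with probability $p_j$, and $y_i=j+1/2$ otherwise. Then $F^*(t)\in\Gamma_1$ for all $t$, and $F^*(j)$ equals $p_j$ on block $j$.

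Given the data, the $p_j$ are independent. Each of the two values has posterior probability at least $(1+3^{2\ell})^{-1}\ge10^{-\ell}\ge n^{-0.6}$. Any rule therefore identifies all the $p_j$ with probability at most $(1-n^{-0.6})^J$, which tends to zero.

Apply this to the rule that rounds the average of $F(j)$ over block $j$ to $\{1/4,3/4\}$. A wrong answer at $j$ forces $\|F(j)-F^*(j)\|^2\ge\ell/16$. This proves (a).

**(b)** Let $e$ be a unit vector orthogonal to $\mathbf 1$, with entries $\pm n^{-1/2}$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{\mathbf 1,e\}$, and let $U$ be the centered ball of radius $1/4$ in its kernel. Set

$$
K=\operatorname{conv}\big(\{\mathbf 0,\mathbf 1\}\cup(x_0+n^{1/4}e+U)\big).
$$

For $n\ge256$, this set is admissible. It lies within distance $1/4$ of a plane. Hence $H_K(r)\le C$ for $r\ge2$, and $\rho_K\le C$.

Let the $y_i$ be uniform on $\{0,1\}$, and write $\epsilon=\epsilon(0)$. Then $F^*(0)=x_0$ and $\|\epsilon\|=\sqrt n/2$. Since $\mathbb E\|P\epsilon\|^2=1/2$, the event $\|P\epsilon\|\le1$ has probability at least $1/2$. We work on this event.

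The projection maximizes $G(\theta)=2\epsilon^\top(\theta-x_0)-\|\theta-x_0\|^2$ over $K$. Every $\theta\in K$ has the form $a\mathbf 1+s(n^{1/4}e+b)$ with $s\in[0,1]$ and $b\in U$, and then $G(\theta)\le1+s\sqrt n/4$.

On the other hand, take $a=1/2$, $s=1/8$, and $b$ of length $1/4$ in the direction of $\epsilon-P\epsilon$. This point lies in $K$ and has $G(\theta)\ge\sqrt n/64-Cn^{1/4}$. So the maximizer has $s\ge1/20$ for large $n$, and its squared error is at least $\sqrt n/400$. ∎

### A.9 Auxiliary Lemmas

**Lemma 3.** *Let $S$ be nonempty and convex, let $\sigma>0$, and put $\rho=\rho(S,\sigma)$.*

*(i) The functions $H_S(r)$ and $\omega_S(r)/r$ are nonincreasing. For $x\in S$ and $k\ge1$, the set $S\cap B_r(x)$ is covered by at most $\exp\{kH_S(r/2^{k-1})\}$ balls of radius $r/2^k$ centered in $S$.*

*(ii) Suppose that $S$ is bounded. Then $H_S(r)\le\rho^2/\sigma^2$ for $r>\rho$, and $H_S(r)\ge\rho^2/\sigma^2$ for $0<r<\rho$. Also*

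$$
\min\{\sigma\sqrt{\log2},\ 2\operatorname{diam}S\}\le\rho\le2\operatorname{diam}S .
$$

*(iii) For admissible $K$, the functions $\varphi^\pm$ are nondecreasing. They satisfy $\varphi^\pm(q)\le4nq^2$ and $\varphi^\pm(aq)\ge a^2\varphi^\pm(q)$ for $0\le a\le1$.*

*(iv) If $S$ contains an isometric copy of $[0,\ell]^k$, then $\rho^2\ge k\min\{\ell^2,\sigma^2\}/64$.*

*Proof.* (i) For $r'<r$, the contraction toward $x$ with ratio $r'/r$ maps $S\cap B_r(x)$ into $S\cap B_{r'}(x)$. This gives both monotonicity statements. A maximal separated set is a cover, and iterating this fact $k$ times gives the covering bound.

(ii) The first two statements follow from the monotonicity of $H_S$, by approaching $\rho$ from above and from below. The last follows because $H_S(r)\ge\log2$ for $r<2\operatorname{diam}S$, and $H_S(r)=0$ otherwise.

(iii) The quantity $\rho(S,\sigma)$ is nondecreasing in both arguments, and $\rho(aS,a\sigma)=a\rho(S,\sigma)$. Moreover $a(K\cap[0,q]^n)\subset K\cap[0,aq]^n$ and $a\sqrt q\le\sqrt{aq}$. The bound $4nq^2$ comes from (ii). For $\varphi^+$, replace $K$ by $\mathbf 1-K$.

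(iv) We may assume that $\ell\le\sigma$. The cube lies within distance $r=\ell\sqrt k$ of any of its points. A $k$-dimensional ball of radius $r/16$ has volume at most $(\sqrt{2\pi e}\,\ell/16)^k\le(\ell/3)^k$. By (i), $4H_S(r/8)\ge k\log3$. Hence $(r/8)^2\le\sigma^2H_S(r/8)$, and $\rho\ge r/8$. ∎

The next lemma is related to the maximal inequality for VC classes discussed in [21], where $\sqrt d$ appears as a multiplicative factor. Starting the chain at a later level, as in [22], makes the cost additive.

**Lemma 4.** *Let $X(v)=\sup_{t\in\mathbb R^d}|v^\top\epsilon(t)|$.*

*(i) For all $v$ and $\lambda>0$, we have $\mathbb EX(v)\le C\sqrt d\,\|v\|$ and $\mathbb Ee^{\lambda(X(v)-\mathbb EX(v))}\le e^{\lambda^2\|v\|^2/8}$.*

*(ii) For nonempty $U\subset B_r(0)$ and $u\ge0$, with probability at least $1-e^{-u}$,*

$$
\sup_{v\in U}X(v)\le C\big(W(U)+r\sqrt{d+u}\big).
$$

*Proof.* By right continuity, the supremum defining $X$ may be taken over rational $t$. Note that $X$ is a seminorm.

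(i) Lower orthants have VC dimension $d$. For every probability measure $\nu$, their indicators therefore have $L_2(\nu)$ covering numbers at most $(C/\varepsilon)^{Cd}$ for $0<\varepsilon<1$ [19, Theorem 2.6.4]. Symmetrize, condition on the responses, and apply Dudley's inequality with $\nu=\sum_iv_i^2\delta_{y_i}/\|v\|^2$. This bounds the mean. Changing $y_i$ changes $X(v)$ by at most $|v_i|$, so the second claim is the bounded differences inequality.

(ii) By approximation we may take $U$ finite. The majorizing measure theorem [23, Theorem 2.1.1] provides sets $U_k\subset U$ with $|U_k|\le2^{2^k}$ and

$$
\sup_{v\in U}\sum_{k\ge0}2^{k/2}\|v-\pi_kv\|\le CW(U),
$$

where $\pi_kv$ is a point of $U_k$ nearest to $v$. Let $k_0$ be the least integer with $2^{k_0}\ge d+u$.

At level $k_0$ consider the vectors $\pi_{k_0}v$, and at each level $k>k_0$ the vectors $\pi_kv-\pi_{k-1}v$. Level $k$ contains at most $2^{2^{k+1}}$ vectors. By (i), each such vector $z$ satisfies

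$$
X(z)\le\big(C\sqrt d+2\cdot2^{k/2}\big)\|z\|\le C'2^{k/2}\|z\|,
$$

except with probability at most $e^{-8\cdot2^k}$. The total failure probability is at most $\sum_{k\ge k_0}e^{-6\cdot2^k}\le e^{-u}$. Summing along the chain proves the claim. ∎

**Lemma 5.** *Let $0<q\le1$, and let $S\subset[0,q]^n$ be compact and convex with more than one point. Put $\rho=\rho(S,\sqrt q)$. Then (3) holds with $D=S-S$, $\eta=256\rho$ and $\sigma^2=q$.*

*Let $w$ have independent Bernoulli coordinates with mean $\mu\in S$, where $\|\mu\|_\infty\le\delta q$ and $0<\delta\le1$. The corresponding net estimate satisfies*

$$
\mathbb P\big(\|\tilde\theta-\mu\|^2>500^2\rho^2x\big)\le\delta^3e^{-x}\qquad(x\ge1).
$$

*Proof.* For $r\ge256\rho$, Lemmas 2 and 3(ii) bound the left side of (3) by $12\rho^2/q\le r^2/(4096q)$. This proves the first assertion.

If $\rho^2<q\log2$, then $\rho=2\operatorname{diam}S$ by Lemma 3(ii), and the probability is zero. So assume that $\rho^2\ge q\log2$.

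Put $\ell=\log(e/\delta)$ and $\lambda=\ell/64\ge1/64$. Then

$$
16\delta\lambda e^{2\lambda}=\tfrac{\ell}{4}e^{1-31\ell/32}\le1 .
$$

Every $v\in\mathcal V$ has $\|v\|_\infty\le q$. Also, for real $a$,

$$
\log\mathbb Ee^{a(w_i-\mu_i)}\le\mu_i(e^a-1-a)\le\mu_ia^2e^{|a|}/2 .
$$

Taking $a=2\lambda v_i/q$ and summing over $i$ gives

$$
\log\mathbb Ee^{2\lambda v^\top(w-\mu)/q}\le\frac{2\delta\lambda^2e^{2\lambda}\|v\|^2}q\le\frac{\lambda\|v\|^2}{8q}.
$$

By Lemma 1,

$$
\mathbb Ee^{\lambda Q(w-\mu)/q}\le\sum_{v\in\mathcal V}e^{-\lambda\|v\|^2/(8q)}\le3 .
$$

Therefore $\mathbb P(Q(w-\mu)>192qx)\le3e^{-3\ell x}\le\delta^3e^{-x}$. Outside this event, (2) gives

$$
\|\tilde\theta-\mu\|^2\le3\cdot256^2\rho^2+1152qx\le500^2\rho^2x .\qquad∎
$$

**Lemma 6.** *Let $S$ be nonempty, bounded and convex, and let $\sigma>0$. There is a finitely supported prior on $S$ with the following property. In every experiment $(P_b)_{b\in S}$ with $\mathrm{KL}(P_b,P_{b'})\le2\|b-b'\|^2/\sigma^2$, every estimator of $b$ has Bayes risk at least $c\rho(S,\sigma)^2$ in squared Euclidean loss.*

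*Proof.* This is the usual local Fano argument, as in [8]. Assume that $\rho=\rho(S,\sigma)>0$. By Lemma 3(ii), there are $x\in S$ and a $\rho/4$-separated set $U\subset S\cap B_{\rho/2}(x)$ with $\log|U|\ge\rho^2/\sigma^2$. In particular $|U|\ge2$.

Contract $U$ toward $x$ with ratio $1/4$, and use the uniform prior on the image. Its points are $\rho/16$-separated, and all pairwise divergences are at most $\rho^2/(8\sigma^2)\le(\log|U|)/8$.

If $|U|\ge3$, Fano's inequality bounds the average error probability of any test from below by $1-1/8-\log2/\log3>1/5$. If $|U|=2$, Pinsker's inequality also gives a lower bound of $1/5$. The Bayes risk is therefore at least $(\rho/32)^2/5$. ∎
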